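# Covariance Selection over Decomposable Models Becomes Certain of False Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior over decomposable Gaussian graphical models when the data come from a sparse non-decomposable graph on $v$ vertices. Let $m$ be the least number of edges in a triangulation of that graph. When $m/v\to\infty$, as it does for lattices and expanders, we prove that the posterior freezes: two independent draws from it share all but $o(m)$ edges. Any fixed threshold on the edge inclusion probabilities then selects a graph whose false discovery proportion tends to one, while the posterior expectation of that proportion tends to zero. Model averaging removes a vanishing fraction of the estimation error, which exceeds that of an unrestricted method by a factor of order at least $m/v$. These results need a sample size only slightly larger than $v\log v$. On periodic lattices, freezing occurs at sample sizes far below $v$, and independent data sets yield nearly disjoint sets of nearly certain edges.

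**Keywords:** Gaussian graphical models, decomposable, non-decomposable, minimal triangulation, edge inclusion probability, false discovery, model averaging

## 1 Introduction

In a Gaussian graphical model, the missing edges of a graph are the zeros of the inverse covariance matrix (Dempster 1972; Lauritzen 1996). Marginal likelihoods have a simple closed form for decomposable graphs, so Bayesian procedures are often confined to them (Jones et al. 2005; Scott and Carvalho 2008). The true graph has no reason to be decomposable, and one would like to know what the restriction costs.

Fitch, Jones and Massam (2014) studied this question for a fixed number $v$ of variables and a growing sample size $n$. They found that the posterior settles on the smallest triangulations of the true graph, with stochastically bounded log Bayes factors between them. Niu, Pati and Mallick (2021) proved concentration on minimal triangulations for $v=O(n^{a})$, $a<1/3$, and boundedness of the Bayes factors when the number of added edges stays finite. Green and Thomas (2018) cite the work of Fitch et al. as grounds for optimism about the restriction.

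These results leave open how the posterior divides its mass among the triangulations when $v$ is large, and the usual summaries depend on that division. If the mass were well spread, false edges would have small inclusion probabilities and their estimation errors would average out. In simulations from cycles, Fitch et al. saw some false edges with high inclusion probabilities and little gain from averaging. In high dimensions they could not tell whether the posterior or their search algorithm was responsible. They also noted that lattices might behave differently.

We settle these questions for the exact posterior, under the priors they used, for bounded degree graphs whose triangulations need $m\gg v$ edges.

1. **Inclusion probabilities.** At least $(1-o(1))m$ false edges have inclusion probability tending to one. At every fixed threshold, the false discovery proportion tends to one and its posterior expectation tends to zero (Theorem 4).
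2. **Model averaging.** The averaged estimate is asymptotically no better than the estimate from one graph drawn from the posterior. Its squared error is at least of order $m/n$, although $v/n$ is attainable (Theorem 5).
3. **Replication.** On a periodic lattice, the graphs selected from two independent data sets share a vanishing fraction of their edges (Theorem 6).

For well conditioned models with edge strengths bounded below, it suffices that $n\gg v\log v$. On the square lattice, the first and third conclusions need only $n\gg v^{2/3}(\log v)^{5/3}$, with a bound on clique sizes.

Overconfidence of posterior model probabilities is known for a fixed number of misspecified models (Yang and Zhu 2018; Huggins and Miller 2023). Closer to our mechanism, Oelrich et al. (2020) show that the variance of the log Bayes factor between two regressions grows with the degrees of freedom they do not share. Here there may be exponentially many competing models, all containing the truth, and pairwise comparisons do not suffice. We use Gaussian integration by parts, an idea taken from the overlap identity for disordered systems (see Bates and Chatterjee 2020, equation (1.3)) and from risk identities for mixtures of regressions (Leung and Barron 2006). The second ingredient is a counting theorem: a sparse graph has only $e^{o(m)}$ minimal triangulations with $O(m)$ edges when $m/v\to\infty$.

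Section 2 contains the counting theorem and a finite sample bound on the distance between two posterior draws. Section 3 applies them to selection and estimation, Section 4 treats lattices, and Section 5 is a discussion. Two longer proofs are in the appendix.

## 2 Behavior of the posterior over triangulations

### 2.1 Preliminaries

The rows of the $n\times v$ matrix $X$ are independent $N_v(0,\Sigma)$, and $S=X^TX/n$. The true graph $G=(V,E)$ is the graph of $\Omega=\Sigma^{-1}$. Throughout we assume:

**(A1)** The eigenvalues of $\Omega$ lie in $[1/\kappa,\kappa]$.

We write $|H|$ for the number of edges of a graph $H$, and apply set operations to edge sets. A *triangulation* is a decomposable graph on $V$ containing $G$. It is *minimal* if it contains no other triangulation, and *minimum* if it has the least possible number $m$ of edges.

The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, $S_A$ is a principal submatrix, and $[\,\cdot\,]^0$ pads a submatrix with zeros. Positive constants $c,C$ may change from line to line. They depend only on $\kappa$ and on the constants $\theta,\alpha,d$ introduced later.

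**Decomposable models.** A decomposable graph $H$ has a perfect elimination ordering, in which the set $P_i$ of later neighbors of each vertex $i$ is complete. Fix one for each $H$. Put $\bar P_i=P_i\cup\{i\}$ and $k_i=|P_i|$, so that $\sum_i k_i=|H|$.

The *elimination forest* makes $i$ a child of the earliest vertex $j$ of $P_i$. Let $D_i$ be the subtree rooted at $i$. Since $P_i\setminus\{j\}\subseteq P_j$, all members of $P_i$ are ancestors of $i$, and

$$\text{every $H$-neighbor of $D_i$ outside $D_i$ lies in $P_i$.}\tag{1}$$

Let $\hat b_i$ and $\hat\sigma_i^2$ be the coefficients and the residual mean square (with divisor $n$) in the regression of column $i$ on the columns $P_i$. Let $u_i\in\mathbb R^v$ equal $1$ at $i$, $-\hat b_i$ on $P_i$, and zero elsewhere. The maximum likelihood estimate of $\Omega$ under $H$ is

$$K_H=\sum_i\left([S_{\bar P_i}^{-1}]^0-[S_{P_i}^{-1}]^0\right)=\sum_i\frac{u_iu_i^T}{\hat\sigma_i^2},\qquad \det K_H=\prod_i\hat\sigma_i^{-2}.\tag{2}$$

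Its inverse agrees with $S$ on the diagonal and on the edges of $H$ (Lauritzen 1996).

**The posterior.** Let $\mathcal D$ be the set of decomposable graphs whose cliques have at most $w$ vertices. Taking $w=v$ imposes no restriction, while some bound is needed when $n<v$. Like Fitch et al., we use the fractional hyper-inverse Wishart prior of Carvalho and Scott (2009), whose parameters $(1,S)$ are updated to $(n,nS)$. For a graph prior $p$ on $\mathcal D$, the ratio of normalizing constants gives the posterior

$$\pi(H)\propto W(H)(\det K_H)^{(n-1)/2},\qquad W(H)=p(H)\prod_i q(k_i),\qquad q(k)=\frac{\Gamma(\frac{n+k}2)}{n^k\,\Gamma(\frac{1+k}2)}.\tag{3}$$

The inclusion probability of a pair $e$ is $\pi_e=\sum_{H\ni e}\pi(H)$.

**Two standard bounds.** Put $\lambda=\log(nv)$ and $\delta=18\sqrt{2w\lambda/n}$, and assume $\delta\le1/2$. Let $\mathcal E$ be the event that

$$(1-\eta_A)\Sigma_A\preceq S_A\preceq(1+\eta_A)\Sigma_A\quad\text{for all $A$ with }\eta_A:=18\sqrt{|A|\lambda/n}\le\tfrac12 .$$

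In particular $\eta_A\le\delta$ when $|A|\le 2w$. The singular values of a standard Gaussian $n\times k$ matrix, $k\le n$, are within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek 2001). Taking $x=5\sqrt{k\lambda}$ and summing over sets gives $\mathbb P(\mathcal E^c)\le(nv)^{-10}$. We also use (Laurent and Massart 2000)

$$\mathbb P\left(|\chi^2_k-k|\ge2\sqrt{kx}+2x\right)\le2e^{-x}.\tag{4}$$

### 2.2 The number of minimal triangulations

Every minimal triangulation is determined by an ordering of $V$, so there are at most $v!$ of them. This is too weak for the square lattice, where $m$ has order $v\log v$.

**Theorem 1:** Any graph $G=(V,E)$ has at most $2^{|E|}(1+m_1/v)^v$ minimal triangulations with at most $m_1$ edges.

**Proof:** Consider the following random procedure. Orient the edges of $G$ by fair coin tosses, and repeat three steps until no vertex remains.

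1. Take the remaining vertex $i$ of smallest label that has no incoming arc. Abort if there is none.
2. If the set $O_i$ of its out-neighbors is nonempty, choose $x_i\in O_i$ uniformly and add arcs from $x_i$ to the other members of $O_i$.
3. Delete $i$ and its arcs.

The output is the undirected graph formed by all arcs that were ever present.

Let $T$ be a minimal triangulation, with its perfect elimination ordering. Consider the run in which every edge of $G$ is oriented forward and each $x_i$ is the earliest member of $O_i$. By induction, every arc is an edge of $T$ pointing forward, because $O_i\subseteq P_i$ and $P_i$ is complete. So this run does not abort, and its output $T'$ satisfies $G\subseteq T'\subseteq T$.

The neighbors of $i$ in $T'$ that are deleted after $i$ are exactly $O_i$, and $O_i\setminus\{x_i\}\subseteq O_{x_i}$. Backward induction on the order of deletion shows that every $O_i$ is complete in $T'$. (This is the test for perfect orderings of Rose, Tarjan and Lueker 1976.) Hence $T'$ is decomposable, and $T'=T$ by minimality.

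This run has probability at least $2^{-|E|}\prod_i(1+k_i)^{-1}\ge2^{-|E|}(1+|T|/v)^{-v}$, by the arithmetic-geometric mean inequality. The probabilities of distinct outputs sum to at most one. □

### 2.3 Two draws from the posterior

In this subsection the prior is arbitrary, but is supported on a family $\mathcal T\subseteq\mathcal D$ of triangulations. Given $X$, let $H$ and $H'$ be independent draws from $\pi$. Expectations are over both the data and the draws.

Put $\tau_A=\operatorname{tr}(\Sigma_AS_A^{-1})$, with $\tau_\emptyset=0$. For each graph define

$$g_i=\tau_{\bar P_i}-\tau_{P_i}=\frac{u_i^T\Sigma u_i}{\hat\sigma_i^2},\qquad U_H=\sum_i\{(n-k_i-2)g_i-\tau_{P_i}-n\}.$$

For a fixed graph, $U_H$ has mean zero. The next identity says that the spread of the posterior equals the bias that selection induces in $U_H$.

**Lemma 1:** $\displaystyle\frac{n-1}{2n}\,\mathbb E\|X(K_H-K_{H'})\Sigma^{1/2}\|^2=\mathbb E\,U_H.$

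**Proof:** Write $X=Z\Sigma^{1/2}$ with $Z$ standard Gaussian. Let $\mathcal L=\nabla\cdot\nabla-Z\cdot\nabla$, with derivatives taken in $Z$.

As a function of an $n\times k$ matrix $B$, the quantity $\log\det(B^TB)$ has gradient $2B(B^TB)^{-1}$ and Laplacian $2(n-k-1)\operatorname{tr}(B^TB)^{-1}$. The matrix $X_A\Sigma_A^{-1/2}$ is $Z$ times a matrix with orthonormal columns. Therefore

$$\mathcal L\log\det S_A=\frac2n\{(n-|A|-1)\tau_A-n|A|\}.$$

For $\ell_H=\log\det K_H$, equation (2) now gives

$$\mathcal L\ell_H=-\frac2nU_H,\qquad \nabla\ell_H=-\frac2nXK_H\Sigma^{1/2}.$$

With $\beta=(n-1)/2$ and $\Phi=\log\sum_HW(H)e^{\beta\ell_H}$, we have

$$\mathcal L\Phi=\beta\sum_H\pi(H)\mathcal L\ell_H+\frac{\beta^2}2\sum_{H,H'}\pi(H)\pi(H')\|\nabla\ell_H-\nabla\ell_{H'}\|^2 .$$

Gaussian integration by parts gives $\mathbb E\mathcal L\Phi=0$, which is the claim.

To justify the integration, replace each $S_A$ by $S_A+xI$ and let $x\downarrow0$. All terms of $\mathcal L\Phi$ are dominated by a multiple of $(1+\|Z\|^2)(1+\sum_{|A|\le w}\|S_A^{-1}\|^2)$. This is integrable because $n\ge w+8$. □

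For a fixed triangulation, column $i$ given the later columns has law $N(X_{P_i}b_i,\sigma_i^2I_n)$, where $\sigma_i^2\in[1/\kappa,\kappa]$. Conditionally on those columns, $\hat b_i\sim N(b_i,\sigma_i^2(nS_{P_i})^{-1})$, independently of $\hat\sigma_i^2$. It follows that the variables

$$R_i=\frac{n\hat\sigma_i^2}{\sigma_i^2}\sim\chi^2_{n-k_i},\qquad Y_i=\frac{n(\hat b_i-b_i)^TS_{P_i}(\hat b_i-b_i)}{\sigma_i^2}\sim\chi^2_{k_i}$$

are all independent. We next show that a fitted matrix is unlikely to be small on a large set of its edges.

**Lemma 2:** For a fixed triangulation $T\in\mathcal D$ and a fixed set $F$ of its edges,

$$\mathbb E\Big[1_{\mathcal E}\exp\Big(-n\sum_{e\in F}(K_T)_e^2\Big)\Big]\le\exp(2\delta|T|-c|F|).$$

**Proof:** Suppose $(1-\delta)\Sigma_{P_i}\preceq S_{P_i}\preceq(1+\delta)\Sigma_{P_i}$, a condition determined by the later columns. Then the conditional density of $\hat b_i$ is at most $\{(1+\delta)/(1-\delta)\}^{k_i/2}\le e^{2\delta k_i}$ times the density of

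$$N\big(b_i,\ \sigma_i^2\{(1-\delta)n\Sigma_{P_i}\}^{-1}\big).$$

Let $\mathbb Q$ be the law under which the $\hat b_i$ have these normal distributions, the $\hat\sigma_i^2$ have their original distributions, and all are independent. Integrating out the columns from first to last gives $\mathbb E[1_{\mathcal E}f]\le e^{2\delta|T|}\,\mathbb E_{\mathbb Q}f$ for every nonnegative function $f$ of these estimates. We may include in $f$ the indicator that all $\hat\sigma_i^2\le2\kappa$, since this holds on $\mathcal E$.

Under $\mathbb Q$, reveal the $\hat\sigma_i^2$ first, and then the coordinates $\hat b_{ia}$ one at a time, in increasing order of $i$. Each coordinate is conditionally normal with variance at least $\sigma_i^2/(n\Sigma_{aa})\ge1/(\kappa^2n)$. By (2), for $a\in P_i$,

$$(K_T)_{ia}=-\hat b_{ia}/\hat\sigma_i^2+\sum_{j\text{ before }i}(u_j)_i(u_j)_a/\hat\sigma_j^2 .$$

The sum is known before $\hat b_{ia}$ is revealed. Thus $\sqrt n(K_T)_{ia}$ is conditionally normal with variance at least $1/(4\kappa^4)$. A normal variable $\xi$ with variance $s^2$ and any mean satisfies $\mathbb Ee^{-\xi^2}\le(1+2s^2)^{-1/2}$. Apply this once for each edge of $F$. □

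**Theorem 2:** Suppose every graph in $\mathcal T$ has at most $m_1$ edges, and let $J=v+\log|\mathcal T|$. For every prior on $\mathcal T$,

$$\mathbb E|H\triangle H'|+\mathbb E\|X(K_H-K_{H'})\|^2\le C\left(\sqrt{m_1J}+J+\delta m_1\right),$$

where $C$ depends only on $\kappa$.

**Proof:** *The fitted matrices.* For each graph put $Y=\sum_iY_i$, $\xi_i=R_i-(n-k_i)$ and $\zeta=\sum_i\min(\xi_i^2/n,|\xi_i|)$. By (4), each summand of $\zeta$ exceeds $16x$ with probability at most $2e^{-x}$. Hence $\mathbb Ee^{\zeta/32}\le3^v$ for a fixed graph. This bound, and (4) applied to $Y$, give

$$\mathbb E\max_{\mathcal T}\zeta\le CJ,\qquad \mathbb E\max_{H\in\mathcal T}\big|Y-|H|\big|\le C(\sqrt{m_1J}+J).\tag{5}$$

Define $Y_i'$ like $Y_i$, with $\Sigma_{P_i}$ in place of $S_{P_i}$. Then $g_i=(n+Y_i')/R_i$. The sum $\sum_i(R_i+Y_i)=n\operatorname{tr}(\Omega S)=\|Z\|^2$ is the same for every triangulation, and has mean $nv$. Adding it to $U_H$ and dropping negative terms,

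$$U_H+\|Z\|^2-nv\le\sum_i\left\{\frac{(n-R_i)^2}{R_i}+\frac{n(Y_i'-k_i)}{R_i}+Y_i-\tau_{P_i}\right\}.$$

On $\mathcal E$ we have $|R_i/n-1|\le\delta$, $|Y_i'-Y_i|\le2\delta Y_i$ and $\tau_{P_i}\ge(1-\delta)k_i$. Also $k_i\le\delta n$, so $|\xi_i|\le n$ and

$$\sum_i(n-R_i)^2/n\le2\zeta+2\delta|H|.\tag{6}$$

Consequently, on $\mathcal E$,

$$U_H+\|Z\|^2-nv\le2(Y-|H|)+C\delta(Y+|H|)+C\zeta .$$

Off $\mathcal E$, the left side is at most $nv\tau^*+\|Z\|^2$, where $\tau^*=\max_{|A|\le w}\tau_A$. Each $\tau_A$ is a sum of $|A|$ variables distributed as $n/\chi^2_{n-|A|+1}$. For $r=\lfloor n/8\rfloor$ these have $L^r$ norm at most $2$. So $\tau^*$ has $L^r$ norm at most $2wv^{w/r}\le Cw$. By the Cauchy-Schwarz inequality, $\mathcal E^c$ contributes at most $C$ to the expectation. Lemma 1, (5) and (A1) now give the required bound on $\mathbb E\|X(K_H-K_{H'})\|^2$.

*The graphs.* Let $s=n/(1296\lambda)\ge2$. For a pair $H,H'\in\mathcal T$, call a vertex heavy if its degree in $H\cup H'$ exceeds $s/2$. There are at most $8m_1/s$ heavy vertices. Each has fewer than $w$ later neighbors in $H$, so at most $8m_1w/s=16\delta^2m_1$ edges of $H$ join two heavy vertices. Let $F$ consist of the remaining edges of $H\setminus H'$.

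A column of $K_H-K_{H'}$ indexed by a vertex that is not heavy has at most $s$ nonzero entries. On $\mathcal E$ we have $S_A\succeq\Sigma_A/2$ for $|A|\le s$. Since $K_{H'}$ vanishes on $F$,

$$n\sum_{e\in F}(K_H)_e^2\le2\kappa\|X(K_H-K_{H'})\|^2\quad\text{on }\mathcal E.$$

Lemma 2 and Jensen's inequality give

$$\mathbb E\max_{H,H'\in\mathcal T}1_{\mathcal E}\Big(c|F|-2\delta m_1-n\sum_{e\in F}(K_H)_e^2\Big)_+\le\log(1+|\mathcal T|^2).$$

The event $\mathcal E^c$ contributes at most one to $\mathbb E|H\setminus H'|$. Therefore

$$\mathbb E|H\setminus H'|\le C\left(\mathbb E\|X(K_H-K_{H'})\|^2+J+\delta m_1\right),$$

and the result follows by symmetry. □

Observe that $\mathbb E|H\triangle H'|=2\,\mathbb E\sum_e\pi_e(1-\pi_e)$. In the setting of Fitch et al., this already gives a conclusion that no graph prior with full support can avoid.

**Corollary 1:** Fix $\Omega$ and any prior that gives positive mass to every decomposable graph. With $J=v+|E|+v\log(1+m/v)$,

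$$\limsup_{n\to\infty}\ \mathbb E\sum_e\pi_e(1-\pi_e)\le C(\sqrt{mJ}+J).$$

The right side is $o(m)$ along any sequence of graphs with $v+|E|=o(m)$.

**Proof:** For fixed $v$, the ratio $W(H)/W(\emptyset)$ has order $n^{-|H|/2}$. The maximized likelihood under $H$, divided by the true likelihood, is at least one and bounded in probability if $H\supseteq G$. Otherwise it is exponentially small. So the posterior concentrates on the minimum triangulations, as Fitch et al. found. Apply Theorems 1 and 2 to this family, with $w=v$ and $\delta\to0$. □

### 2.4 The graphs that carry the posterior

We now let $v\to\infty$, with $n$, $w$ and $\Omega$ depending on $v$, and use a prior on all of $\mathcal D$. Let $M=v(v-1)/2$. Let $\partial A$ be the set of vertices outside $A$ that have a $G$-neighbor in $A$, and put

$$\varphi(t)=\min\{|\partial A|:t\le|A|\le v-t\},\qquad\min\emptyset=\infty .$$

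The constants $\theta,\alpha>0$ below are fixed.

**(A2)** $G$ has no isolated vertices, and $|\Omega_{ab}|\ge\theta$ for each edge $ab$.

**(A3)** $p(H)\propto p_{|H|}$, where $v^{-\alpha}\le p_{k+1}/p_k\le\alpha(k+v)/(M-k)$ for $0\le k<M$.

**(A4)** (i) $w\lambda/n\to0$, and either $w=v$ or $w^2/m\to\infty$. (ii) There are positive integers $t\le v$ with $t\lambda/n\to0$ and $t\varphi(t)/m\to\infty$.

By (A1) and (A2), the degrees in $G$ are at most $\Delta=\kappa^2/\theta^2$. The multiplicity correction prior used by Fitch et al. has $p_{k+1}/p_k=(k+1)/(M-k)$ and satisfies (A3). So does the Bernoulli prior with edge probability $2/(v-1)$ of Jones et al. (2005). For every graph, (A4) holds with $w=t=v$ once $n/(v\log v)\to\infty$.

**Theorem 3:** Under (A1)–(A4), for large $v$ there is a nonrandom family $\mathcal T\subseteq\mathcal D$ of triangulations, each with at most $Cm$ edges, such that

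$$\mathbb E\,\pi(\mathcal D\setminus\mathcal T)\le C(nv)^{-10},\qquad\log|\mathcal T|\le C\{v\log(2+m/v)+mn^{-1/7}\}.$$

**Proof:** see appendix.

## 3 Consequences for selection and estimation

Put

$$\varepsilon=\sqrt{\frac{v\log(2+m/v)}m}+\sqrt{\frac{w\lambda}n}+n^{-1/14},\qquad\hat m=\sum_e\pi_e .$$

Under (A4), $\varepsilon\to0$ whenever $m/v\to\infty$. By Theorem 3, the posterior mean number of edges satisfies $(1-o_P(1))m\le\hat m\le(C+o_P(1))m$.

### 3.1 Edge inclusion probabilities

Let $\hat G_\rho$ be the graph of pairs with $\pi_e\ge\rho$.

**Theorem 4:** Assume (A1)–(A4) and $m/v\to\infty$. Then

$$\mathbb E\sum_e\pi_e(1-\pi_e)\le C\varepsilon m .$$

Uniformly over $\sqrt\varepsilon\le\rho\le1-\sqrt\varepsilon$, we have $|\hat G_\rho|=(1+o_P(1))\hat m$ and

$$\frac{|\hat G_\rho\setminus G|}{|\hat G_\rho|}\xrightarrow{P}1,\qquad\frac1{|\hat G_\rho|}\sum_{e\in\hat G_\rho}(1-\pi_e)\xrightarrow{P}0 .$$

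The first ratio is the false discovery proportion. The second is the value that the posterior expects for it.

**Proof:** Conditioning the posterior on the family $\mathcal T$ of Theorem 3 amounts to restricting the prior to $\mathcal T$. Theorem 2 applies with $m_1=Cm$ and $J\le C\varepsilon^2m$. Removing the conditioning adds at most $Cv^2(nv)^{-10}$ to $\mathbb E|H\triangle H'|$. This proves the first bound.

For $\rho$ in the stated range, $|1\{\pi_e\ge\rho\}-\pi_e|\le\pi_e(1-\pi_e)/\sqrt\varepsilon$. Hence

$$\sup_\rho\sum_e|1\{\pi_e\ge\rho\}-\pi_e|=O_P(\sqrt\varepsilon\,m).$$

This gives the size of $\hat G_\rho$ and the second limit. The first limit follows from $|E|\le\Delta v/2=o(m)$. □

The condition $m/v\to\infty$ is necessary. Suppose $m=O(v)$ and fix $\rho\in(0,1)$. By Theorem 3, with probability tending to one $\hat G_\rho$ contains $G$ and has at most $\hat m/\rho=O(v)$ edges. Its false discovery proportion then stays away from one. The cycles simulated by Fitch et al. have $m=2v-3$ and fall in this case.

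### 3.2 Model averaging

The posterior mean of $\Omega$ given $H$ is (see Rajaratnam, Massam and Carvalho 2008)

$$\bar\Omega_H=\frac1n\sum_i\left\{(n+k_i)[S_{\bar P_i}^{-1}]^0-(n+k_i-1)[S_{P_i}^{-1}]^0\right\},$$

and the model average is $\bar\Omega=\sum_H\pi(H)\bar\Omega_H$. The Kullback-Leibler loss of an estimate $K$ is

$$\mathrm{KL}(K)=\tfrac12\{\operatorname{tr}(\Sigma K)-v-\log\det(\Sigma K)\}.$$

**Theorem 5:** Assume (A1)–(A4), $m/v\to\infty$ and $n/(v\log v)\to\infty$. Then

$$\|\bar\Omega-\Omega\|^2=(1+o_P(1))\sum_H\pi(H)\|\bar\Omega_H-\Omega\|^2,$$

and $\|\bar\Omega-\Omega\|^2\ge cm/n$ with probability tending to one. If also $n/m\to\infty$, then

$$\mathrm{KL}(\bar\Omega)=(1+o_P(1))\,\frac{\hat m}{2n}.$$

**Proof:** Work on $\mathcal E$, which now includes $S\succeq\Sigma/2$. Then $\|u_i\|^2/\hat\sigma_i^2\le2\kappa$, and every $K_H$ and $\bar\Omega_H$ has norm $O(v)$. Graphs outside $\mathcal T$ therefore change the squared errors by $O_P(v^2(nv)^{-10})$ and may be discarded. Write $\langle\cdot\rangle$ for the posterior average conditional on $\mathcal T$. Theorem 2 gives

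$$\big\langle\|K_H-\langle K_H\rangle\|^2\big\rangle=o_P(m/n).\tag{7}$$

Apply Lemma 2 with $F=H\setminus G$, which has at least $m/2$ edges. Since $|\mathcal T|=e^{o(m)}$, Markov's inequality and a union bound show that, with probability tending to one,

$$\min_{H\in\mathcal T}\|K_H-\Omega\|^2\ge cm/n.\tag{8}$$

Next, $\bar\Omega_H-K_H=B_1+B_2$, where

$$B_1=\frac1n\sum_i k_i\frac{u_iu_i^T}{\hat\sigma_i^2},\qquad B_2=\frac1n\sum_i[S_{P_i}^{-1}]^0.$$

Both matrices are positive semidefinite with trace at most $Cm/n$. Since $B_2\preceq(Cv/n)I$, we have $\|B_2\|^2\le Cvm/n^2$. Since $B_1\preceq(v/n)K_H$, we have

$$\|B_1\|^2\le\frac vn\left(\kappa\operatorname{tr}B_1+\|K_H-\Omega\|\,\|B_1\|\right).$$

Given (8), it follows that $\|\bar\Omega_H-K_H\|=o(\|K_H-\Omega\|)$ uniformly over $\mathcal T$.

By (7) and (8), the posterior variance of $\bar\Omega_H$ is thus negligible relative to $\langle\|K_H-\Omega\|^2\rangle$. The bias-variance decomposition shows that both $\|\bar\Omega-\Omega\|^2$ and $\langle\|\bar\Omega_H-\Omega\|^2\rangle$ equal $(1+o_P(1))\langle\|K_H-\Omega\|^2\rangle$. This proves the first two claims. The same argument applies to the equivalent norm $\|B\|_\Sigma=\|\Sigma^{1/2}B\Sigma^{1/2}\|$.

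Finally, (5) and (6) give, uniformly over $\mathcal T$,

$$2\,\mathrm{KL}(K_H)=\sum_i\left\{\frac{Y_i'}{R_i}+\frac n{R_i}-1-\log\frac n{R_i}\right\}=\frac{|H|+o_P(m)}n .$$

If $n/m\to\infty$, this tends to zero. Expanding in the eigenvalues of $\Sigma K$ shows that $\mathrm{KL}(K)\sim\|K-\Omega\|_\Sigma^2/4$ whenever either side tends to zero. Apply this first to the $K_H$ and then to $\bar\Omega$. □

For comparison, under (A1) and (A2) the graph $G$ can be recovered from $O(\log v)$ observations (Misra, Vuffray and Lokhov 2020). Column $a$ of $\Omega$ can then be estimated by column $a$ of $[S_A^{-1}]^0$, where $A$ consists of $a$ and its neighbors. The total squared error is $O_P(v/n)$. The restriction to decomposable models therefore costs a factor of order at least $m/v$.

## 4 Lattices

### 4.1 Nested dissection

Fix $d\ge2$. Let $G$ be the nearest neighbor graph on $(\mathbb Z/L\mathbb Z)^d$, so that $v=L^d$, and let $\Omega$ be translation invariant. An example is the identity plus $\theta$ times the adjacency matrix, with $0<\theta<1/(2d)$.

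The isoperimetric inequality for grids (Bollobás and Leader 1991) gives

$$|\partial A|\ge c\min(|A|,v-|A|)^{1-1/d}.\tag{9}$$

It is classical that $m$ has order $v\log v$ for $d=2$ (George 1973; Hoffman, Martin and Rose 1973) and order $v^{2-2/d}$ for $d\ge3$. The latter lower bound follows from (9), because a decomposable graph has a clique whose removal leaves no component larger than $v/2$ (Gilbert, Rose and Edenbrandt 1984).

By (9), condition (A4) can be met as soon as

$$\frac{n}{m^{d/(2d-1)}\log v}\to\infty.$$

Thus Theorem 4 applies with $n\ll v$ in every dimension $d$.

We will need George's construction, which gives the upper bounds on $m$. The *elimination graph* of an ordered graph joins $x$ to a later vertex $x'$ whenever some path between them has all its interior vertices before $x$. It is decomposable, and it equals the original graph if the ordering is perfect (Rose, Tarjan and Lueker 1976).

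Fix an origin $y\in V$ and an integer $h\ge0$ with $2^h\le L$. The *level* of $x$ is the largest $j\le h$ such that some coordinate of $x-y$, taken in $\{0,\dots,L-1\}$, is divisible by $2^j$. Levels have two properties.

- **(L1)** The fraction of vertices with level at least $j$ is at most $2d\,2^{-j}$. The same bound holds for the probability that a given vertex has level at least $j$ when $y$ is uniform.
- **(L2)** For $j<h$, the components formed by the vertices of level at most $j$ are boxes of side less than $2^{j+1}$. Each box, together with its boundary, contains at most $C2^{j(d-1)}$ vertices of level at least $j$.

Take $h=\lfloor\log_2L\rfloor$, order the vertices by increasing level, and let $T_y$ be the elimination graph of $G$. A vertex of level $j$ has at most $C2^{j(d-1)}$ later neighbors in $T_y$, by (L2) if $j<h$ and by (L1) if $j=h$. Hence

$$\text{at most $Cv2^{j(d-2)}$ edges of $T_y$ have their earlier end at level $j$.}\tag{10}$$

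### 4.2 Replicate data sets

The posterior could in principle freeze because one triangulation is always preferred. On a periodic lattice, the choice is instead made by sampling noise.

**Lemma 3:** Assume (A1)–(A4). With probability $1-O(v^{-10})$, a posterior draw $H$ has at most $Cm$ edges, and some set $A(H)$ of $o(v)$ vertices contains both ends of all but $o(m)$ of them. The $o(\cdot)$ terms are nonrandom.

**Proof:** see appendix.

**Theorem 6:** Assume (A1)–(A4). Let $\pi_e'$ and $\hat G'_\rho$ be computed from an independent data set of the same size. Then $\mathbb E\sum_e\pi_e\pi'_e=o(m)$, and for each fixed $\rho\in(0,1)$,

$$\frac{|\hat G_\rho\cap\hat G_\rho'|}{|\hat G_\rho|}\xrightarrow{P}0 .$$

**Proof:** Draw $H_1$ from the first posterior and $H_2$ from the second. These graphs are independent and their laws are translation invariant. For an independent uniform $y\in V$,

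$$\mathbb E\sum_e\pi_e\pi_e'=\mathbb E|H_1\cap(H_2+y)|.$$

Condition on two draws that satisfy Lemma 3. Apart from $o(m)$ exceptions, a common edge has both ends in $A(H_2)+y$. For each edge of $H_1$ this has probability at most $|A(H_2)|/v=o(1)$. Draws that fail Lemma 3 contribute $O(v^{-8})$. The expectation is therefore $o(m)$.

The last claim follows from $|\hat G_\rho\cap\hat G_\rho'|\le\rho^{-2}\sum_e\pi_e\pi'_e$ and Theorem 4. □

### 4.3 Comparison with equal weights

Fitch et al. attributed the small gain from averaging to the near equivalence of the estimates from different triangulations. On large lattices, averaging can remove almost all of the error if the posterior weights are replaced by equal weights. Let

$$\tilde\Omega_T=\frac1n\sum_i\left\{(n-k_i-2)[S_{\bar P_i}^{-1}]^0-(n-k_i-1)[S_{P_i}^{-1}]^0\right\}$$

be the minimum variance unbiased estimate under a triangulation $T$ (Wiesel, Eldar and Hero 2010).

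**Theorem 7:** Let $n\ge2v$ and $\tilde\Omega=v^{-1}\sum_y\tilde\Omega_{T_y}$. Then $\mathbb E\|\tilde\Omega-\Omega\|^2$ is $O(v/n)$ for $d=2$, and $o(m/n)$ for every $d\ge2$.

**Proof:** Each entry of $\tilde\Omega_{T_y}$ has variance no larger than the same entry of the unbiased estimate $(n-v-1)(nS)^{-1}$. By the inverse Wishart variance formula, this is at most $2\kappa^2/(n-v-3)$. Let $f_e$ be the fraction of origins $y$ with $e\in T_y$. Minkowski's inequality gives

$$\mathbb E\|\tilde\Omega-\Omega\|^2\le\frac Cn\Big(v+\sum_ef_e^2\Big).$$

Split $f_e=\sum_jf_{ej}$ according to the level of the earlier end. By (L1), $f_{ej}\le C2^{-j}$. By (10), $\sum_ef_{ej}\le Cv2^{j(d-2)}$. Hence

$$\Big(\sum_ef_e^2\Big)^{1/2}\le C\sqrt v\sum_{j\le h}2^{j(d-3)/2}.$$

The square of the right side is $O(v)$ for $d=2$, $O(v\log^2v)$ for $d=3$, and $O(m/L)$ for $d>3$. □

## 5 Discussion

The cost of assuming decomposability is governed by the ratio $m/v$. When it is bounded, as for cycles, thresholding the inclusion probabilities retains a positive precision. When it diverges, the posterior commits to almost every edge of one triangulation, and nearly all of those edges are false.

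This is a property of the exact posterior. Better mixing, or a longer list of retained graphs, cannot remove it. By Corollary 1, neither can more data or another fixed graph prior with full support. Theorem 6 suggests a practical check, which is to compare the edges selected from two halves of the data.

Several questions remain. Our proofs use the fractional prior, and we have not treated hyper-inverse Wishart priors with a fixed scale matrix. We do not cover sample sizes below those allowed by (A4), where the posterior may omit true edges. The constants are not optimized, and on the square lattice $\varepsilon$ decreases no faster than $\sqrt{\log\log v/\log v}$, so the theorems do not quantify the effect for small lattices. Finally, the estimate in Theorem 7 uses the true graph. It would be useful to obtain the same gain from weights learned from the data.

## Appendix

Assume (A1)–(A4) and let $v$ be large. Then $v/2\le m\le w^2$, so $v\le n^2$ and $\lambda\le3\log n$. By (A4)(i), every decomposable graph with $O(m)$ edges belongs to $\mathcal D$. Write $\bar N(u)$ for the set consisting of $u$ and its neighbors in $G$, and $r_{ab\cdot B}$ for a sample partial correlation. Put $\gamma=17/18$. We use three facts.

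**(F1)** Suppose $B$ separates $a$ from $b$ in a decomposable graph $T$, and $|B|\le n-2$. Under every distribution in model $T$,

$$1-r_{ab\cdot B}^2\sim\mathrm{Beta}\big(\tfrac{n-|B|-1}2,\tfrac12\big).$$

By Basu's theorem, this variable is independent of the complete sufficient statistic, which consists of the entries of $S$ on the diagonal and on the edges of $T$.

**(F2)** Nested decomposable graphs are connected by a chain of decomposable graphs that adds one edge at a time. When $ab$ is added, the set $B$ of common neighbors separates $a$ from $b$ in the smaller graph, and $B\cup\{a,b\}$ is complete in the larger. The addition multiplies $\det K$ by $(1-r^2_{ab\cdot B})^{-1}$ and $\prod_iq(k_i)$ by $q(|B|+1)/q(|B|)$ (Lauritzen 1996; Fitch et al. 2014, Section 2.2).

Since $\sqrt{x/2}\le\Gamma(x+\frac12)/\Gamma(x)\le\sqrt x$ for $x\ge\frac12$, the last ratio lies between $1/(2n)$ and $\sqrt{2/n}$. So each addition multiplies $W$ by a factor between $e^{-C\lambda}$ and $e^{C\lambda}$.

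**(F3)** If $ub\in E$, $A\supseteq\bar N(u)$ and $|A|\le2w$, then $r^2_{ub\cdot A\setminus\{u,b\}}\ge c$ on $\mathcal E$. Indeed, row $u$ of $\Sigma_A^{-1}$ agrees with row $u$ of $\Omega$, the diagonal entries of $\Sigma_A^{-1}$ are at most $\kappa$, and $S_A^{-1}-\Sigma_A^{-1}$ has operator norm at most $2\kappa\delta\to0$.

Let $\Lambda_H$ be the likelihood at $K_H$ divided by the likelihood at $\Omega$. For a triangulation $T\in\mathcal D$ we have $\Lambda_T\ge1$, so (3) gives

$$\pi(H)\le\frac{W(H)}{W(T)}\Lambda_H^{1-1/n}.\tag{11}$$

**Lemma 4:** For every $H\in\mathcal D$ and every triangulation $T\in\mathcal D$,

$$\mathbb E\,\pi(H)\le\{W(H)/W(T)\}^\gamma\,C^{|H|+v}.$$

**Proof:** Since $\pi(H)\le\pi(H)^\gamma$, by (11) and Jensen's inequality it suffices to show that $\mathbb E\Lambda_H^\gamma\le C^{|H|+v}$.

In the ordering of $H$, write column $i$ as $\mu_i+\sigma_iz_i$. Here $\mu_i$ and $\sigma_i^2$ are its conditional mean and variance given all later columns, and $z_i$ is standard normal. With $R_i=n\hat\sigma_i^2/\sigma_i^2$,

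$$\Lambda_H=\prod_i(n/R_i)^{n/2}e^{(\|z_i\|^2-n)/2}.$$

Put $\bar\gamma=1-\gamma$. Multiplying the density of $z_i$ by $e^{\gamma\|z_i\|^2/2}$ gives $\bar\gamma^{-n/2}$ times the $N(0,I_n/\bar\gamma)$ density. Under that density, $\bar\gamma R_i$ is noncentral $\chi^2_{n-k_i}$, and so is stochastically larger than a central one. The conditional $\gamma$th moment of the $i$th factor is therefore at most

$$\bar\gamma^{-\bar\gamma n/2}\left(\frac n{2e}\right)^{\gamma n/2}\frac{\Gamma((\bar\gamma n-k_i)/2)}{\Gamma((n-k_i)/2)} .$$

For $k_i=0$ this is bounded, by Stirling's formula. Each unit increase in $k_i\le w=o(n)$ multiplies it by at most a constant. Integrate out the columns from first to last. □

**Proof of Theorem 3:** We begin with a bound on sums of weights. Let $T$ be decomposable with $k$ edges. At most $N=\binom{M-k}j\le n^{4j}$ graphs arise from $T$ by adding $j$ edges. By (A3), $p_{k+j}/p_k\le\alpha^j\binom{k+v+j}j/N$. Since $4(1-\gamma)-\gamma/2=-1/4$, fact (F2) gives

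$$\sum_{H\in\mathcal D:\ H\supseteq T,\ |H|=k+j}\left\{\frac{W(H)}{W(T)}\right\}^\gamma\le\binom{k+v+j}j(Cn^{-1/4})^j.\tag{12}$$

Let $T^*$ be a minimum triangulation. Then $W(T^*)\ge e^{-C\lambda m}W(\emptyset)$.

*Step 1: graphs with many edges.* Apply Lemma 4 with $T^*$, and (12) with the empty graph. This gives

$$\mathbb E\,\pi(|H|=j)\le e^{C\lambda m}C^{j+v}n^{-j/4}.$$

For a large constant $C_1$, the sum over $j>C_1m$ is at most $e^{-\lambda m}$. From now on $|H|\le C_1m$. There are at most $e^{C\lambda m}$ such graphs, and each has $W(H)/W(T^*)\le e^{C\lambda m}$.

*Step 2: graphs missing many true edges.* Let $l_0=\lceil C_2\lambda m/n\rceil$, which is $o(w)$. Suppose $H$ misses at least $\Delta(\Delta+1)l_0$ edges of $G$. We can greedily choose missing edges $a_lb_l$, $1\le l\le l_0$, such that neither end of the $l$th lies in

$$V_{l-1}=\bigcup_{j<l}\bar N(a_j).$$

Here $a_l$ denotes the earlier end in the ordering of $H$.

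Form $H_l$ from $H$ by joining each vertex of $V_l$ to all other vertices. This graph is decomposable. The set $A_l=P_{a_l}\cup V_l$ has at most $2w$ vertices and is complete in $H_l$. By (1), $A_l\setminus\{a_l,b_l\}$ separates $a_l$ from $b_l$ in $H_{l-1}$.

Under any precision matrix $K$ in model $H$, fact (F1) now shows that the $l_0$ partial correlations $r_{a_lb_l\cdot A_l\setminus\{a_l,b_l\}}$ are independent and have their null distributions. On the set $\mathcal E$ of data matrices, their squares all exceed a positive constant, by (F3). Hence

$$\mathbb P_K(\mathcal E)\le e^{-cnl_0}.$$

On $\mathcal E$, the entries of the $\hat b_i$ are bounded and $\hat\sigma_i^2\in[1/(2\kappa),2\kappa]$. Round these $|H|+v$ parameters to multiples of $(nv)^{-1}$. Through (2), the rounded values define a matrix in model $H$, which belongs to a fixed set of at most $e^{C\lambda m}$ matrices. Because we round at the maximum, the log likelihood falls by at most $Cn(|H|+v)(nv)^{-2}\le1$. Summing over that set,

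$$\mathbb E[\Lambda_H1_{\mathcal E}]\le e\sum_K\mathbb P_K(\mathcal E)\le e^{C\lambda m-cnl_0}.$$

By (11) and Jensen's inequality, for large $C_2$ the graphs in this step have total expected posterior mass at most $e^{-\lambda m}$ on $\mathcal E$.

*Step 3: graphs missing a few true edges.* Suppose $H$ misses $k$ edges of $G$, where $1\le k<\Delta(\Delta+1)l_0$. We claim that every path to a root in its elimination forest has fewer than $3t$ vertices.

This is clear if $t>v/2$. Otherwise (A4)(ii) gives $\varphi(t)\to\infty$ and $\lambda m/n=o(\varphi(t))$, so $k\le\varphi(t)/2$. A path with $3t$ vertices contains $t$ vertices $i$ with $t\le|D_i|\le v-t$. For these, (1) gives $k_i\ge|\partial D_i|-k\ge\varphi(t)/2$. Then $|H|\ge t\varphi(t)/2>C_1m$, a contradiction.

Choose a missing edge $ub$, with $u$ the earlier end. Let $B$ consist of $\bar N(u)$ and all its ancestors, so that $|B|\le Ct$. Form $H^+$ from $H$ by joining each vertex of $\bar N(u)$ to all other vertices of $B$. This adds at most $Ct$ edges.

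The graph $H^+$ is decomposable. The vertices outside $B$ can be eliminated first, in their original order, because none of them has an earlier neighbor in $B$. What remains is an induced subgraph of $H$ fully joined to a complete set. Thus $H^+\in\mathcal D$.

Since $\operatorname{tr}(K_HK_{H^+}^{-1})=\operatorname{tr}(K_HS)=v$, the difference $\log\det K_{H^+}-\log\det K_H$ is twice the Kullback-Leibler divergence of $N(0,K_{H^+}^{-1})$ relative to $N(0,K_H^{-1})$. Marginalize both laws to $A=P_u\cup\bar N(u)$, which cannot increase the divergence.

The first marginal is $N(0,S_A)$, because $A$ is complete in $H^+$. Under the second, $u$ and $b$ are independent given $A\setminus\{u,b\}$, by (1). The divergence is thus at least the conditional mutual information $-\frac12\log(1-r^2_{ub\cdot A\setminus\{u,b\}})$. Facts (F2) and (F3) now give

$$\pi(H)\le e^{C\lambda t-cn}\,\pi(H^+)\quad\text{on }\mathcal E.$$

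A given graph arises as $H^+$ from at most $e^{C\lambda t}$ graphs $H$. Since $\lambda t=o(n)$, the graphs in this step have total mass at most $e^{-cn}$ on $\mathcal E$.

*Step 4: triangulations far from minimal.* Each remaining graph $H$ is obtained from a minimal triangulation $T$ by adding some number $j$ of edges. By Theorem 1, there are at most $e^{J_0}$ choices of $T$, where $J_0=Cv\log(2+m/v)$.

By (F1) and (F2), $\det K_T/\det K_H$ is a product of $j$ independent beta variables. Each has a bounded moment of order $-\gamma(n-1)/2$, because $w=o(n)$. Therefore

$$\mathbb E\,\pi(H)\le\mathbb E\{\pi(H)/\pi(T)\}^\gamma\le C^j\{W(H)/W(T)\}^\gamma .$$

For given $T$ and $j\ge mn^{-1/6}$, (12) bounds the sum over $H$ by $(Cmn^{-1/4}/j)^j\le e^{-\lambda j/40}$.

Put $j_0=mn^{-1/6}+40J_0/\lambda+440$. Let $\mathcal T$ consist of the triangulations with at most $C_1m$ edges that arise from a minimal triangulation by adding at most $j_0$ edges. The other graphs in this step have expected mass at most $Ce^{-11\lambda}$. Also $\log|\mathcal T|\le J_0+2j_0\log v$, which gives the stated bound on $|\mathcal T|$. Adding $\mathbb P(\mathcal E^c)$ to the bounds from the four steps completes the proof. □

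**Proof of Lemma 3:** Let $T^\circ$ maximize $W$ among the triangulations in $\mathcal D$. Apply Lemma 4 with $T^\circ$ and sum over $\mathcal T$, recalling that $|\mathcal T|=e^{o(m)}$. Together with Theorem 3, this shows that for a large constant $C_3$, with probability $1-O(v^{-10})$,

$$H\in\mathcal T\quad\text{and}\quad W(H)\ge e^{-C_3m}W(T^\circ).\tag{13}$$

We prove the conclusion for every $H$ satisfying (13).

*Choice of $A$.* Let $a(s)$ be the number of vertices with $\min(|D_i|,v-|D_i|)\ge s$, and put $s_0=(m/v)^{d/(d-1)}$. By (1) and (9),

$$\sum_{s=s_0,\,2s_0,\,4s_0,\dots}a(s)s^{1-1/d}\le C\sum_ik_i\le Cm .$$

So some $s\in[s_0,s_0\log v]$ has $a(s)s^{1-1/d}\le Cm/\log\log v$. The orders of $m$ in Section 4.1 give $s\log v=o(v)$.

Set $A=\{i:|D_i|>s\}$. The subtrees with more than $v-s$ vertices are nested, so $|A|\le a(s)+s+1$. Since $m/v\le s^{1-1/d}\le(m/v)\log v$, we obtain

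$$|A|s^{1-1/d}=o(m),\qquad|A|=o(v).\tag{14}$$

Let $H_A$ be the decomposable graph on $V$ that keeps only the edges of $H$ inside $A$.

*A competing triangulation.* The set $V\setminus A$ is a disjoint union of maximal subtrees $B$, each with at most $s$ vertices. By (1), no edge of $H$ joins two of them, and the outside neighbors of each form a complete subset of $A$.

Take $h=\lfloor\log_2s^{1/d}\rfloor$. By (L1) and Markov's inequality, we can choose an origin for each $B$ such that $B$ has at most $C|B|2^{-h}\le C2^{h(d-1)}$ vertices of level $h$, and

$$\sum_{x\in B}2^{(d-1)\,\mathrm{level}(x)}\le C|B|\sum_{j\le h}2^{j(d-2)} .$$

Order each $B$ by increasing level, and place $A$ last, in its original order. Let $T'$ be the elimination graph of $G\cup H_A$.

A path between vertices of $A$ can bypass any excursion through a subtree $B$ by an edge of $H_A$. Hence $T'$ and $H_A$ agree inside $A$. Every other edge $xx'$ of $T'$ has its earlier end $x$ in some $B$, and its defining path stays in $B$ until the last step. Let $j$ be the level of $x$.

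- If $x'\in B$, there are at most $C2^{j(d-1)}$ choices of $x'$ given $x$, by (L2) or by the bound for level $h$. These edges number at most $Cv\sum_{j\le h}2^{j(d-2)}$. This is $O(v\log\log v)$ for $d=2$ and $O(vs^{1-2/d})$ for $d\ge3$, so it is $o(m)$.
- If $x'\in A$, the last edge of the path is one of at most $2d|A|$ edges of $G$. Given that edge and $j$, the same bounds leave at most $C2^{j(d-1)}$ choices of $x$. These edges number at most $C|A|s^{1-1/d}$, which is $o(m)$ by (14).

Thus $T'$ is a triangulation in $\mathcal D$ that contains $H_A$ and has $|H_A|+o(m)$ edges.

*Comparison of weights.* By (F2),

$$W(T^\circ)\ge W(T')\ge e^{-o(\lambda m)}W(H_A).$$

On the other hand $m=o(v^2)$, so (A3) gives $p_{k+1}\le p_k$ for $k\le C_1m$. By (F2) again,

$$W(H)\le(2/n)^{(|H|-|H_A|)/2}\,W(H_A).$$

Combining these bounds with (13) gives

$$(|H|-|H_A|)\log(n/2)\le2C_3m+o(\lambda m).$$

Since $\lambda\le3\log n$ and $n\to\infty$, we conclude that $|H|-|H_A|=o(m)$. □
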